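# The Size of Convex Programs for Ranking and Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ranking support vector machine is usually written with one constraint for each pair of observations. MINLIP needs only $O(n)$ constraints, but it changes the margin and compares only neighbouring observations. This paper asks how many constraints are necessary when all pairs are kept, and whether the choice of margin matters. Arbitrary auxiliary unknowns and any differentiable convex objective are allowed. For $n$ distinct outcomes, the answer is $\Theta(n\log n)$ with the margin of MINLIP and $n(\log n)^{2-o(1)}$ with the unit margin. Right censoring removes the advantage: both margins then need $n(\log n)^{2-o(1)}$ constraints. For ordinal regression with the unit margin and $k$ balanced levels, the answer is $n\log n\log k$. All bounds are tight to within a factor $O((\log\log n)^2)$. The upper bounds come from sorting networks. The main contribution is the lower bound, which exceeds anything obtainable by counting the linear pieces of the loss.

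**Keywords:** ranking models, support vector machines, censoring, extended formulations, lower bounds

## 1. Introduction

A standard way to learn a ranking is to charge a hinge loss to every comparable pair of observations. This gives rankSVM (Herbrich et al., 2000), a quadratic program with up to order $n^2$ constraints. Van Belle et al. (2011) cite this size as a reason for introducing MINLIP, and list two differences between the methods. MINLIP uses only $O(n)$ comparisons, and it replaces the unit margin by the difference between two outcomes. The first change is computational, while the second is motivated by the Lipschitz constant of a transformation function.

The size of a program depends on how it is written, however. We therefore ask for the smallest program that expresses the all-pairs loss exactly. It turns out that the second change has a computational effect of its own. It saves almost a full logarithmic factor, and the saving disappears under censoring.

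Earlier work on the cost of rankSVM concerns algorithms. Joachims (2006) generates constraints from an exponentially large family as they are needed, and Airola et al. (2011) evaluate the loss in time $O(n\log n)$. The size of programs is studied in the theory of extended formulations (Yannakakis, 1991). The closest result there is that of Goemans (2015), who showed that the permutahedron needs $\Theta(n\log n)$ inequalities. His construction was generalized by Kaibel and Pashkovich (2013) and applied to seriation by Lim and Wright (2014). His lower bound counts faces. A ranking loss has only $2^{O(n\log n)}$ linear pieces, so such counting cannot separate the two margins.

Table 1 collects the results. Its first row is Goemans's theorem in different language.

| Task | Margin | Lower bound | Upper bound | Lower bound proved in |
|---|---|---|---|---|
| ranking | MINLIP | $n\log n$ | $n\log n$ | Proposition 1 |
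| ranking | unit | $n\log^2 n/(\log\log n)^2$ | $n\log^2 n$ | Theorem 3 |
| ordinal regression | unit | $n\log n\log k/(\log\log n)^2$ | $n\log n\log k$ | Theorem 3 |
| survival analysis | either | $n\log^2 n/(\log\log n)^2$ | $n\log^2 n$ | Theorem 4 |

Table 1: Number of inequality constraints needed for the all-pairs hinge loss, up to constant factors.

Section 2 defines formulations and gives a combinatorial condition that they satisfy. Section 3 constructs small formulations, and Section 4 proves the general lower bound. Sections 5 and 6 apply it to uncensored and censored data. Appendix A contains the counting estimates.

## 2. Ranking Losses and Their Formulations

The outcome of observation $i$ is known to lie in an interval $[\underline Y_i,\overline Y_i]$. This is a single point $Y_i$ for an uncensored observation, and $\overline Y_i=\infty$ for a right censored one. We write $i\prec j$ if $\overline Y_i<\underline Y_j$. The vector $u\in\mathbb R^n$ contains the utilities of the observations. Inequalities between vectors are coordinatewise, and $t_+=\max(t,0)$.

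**Definition 1 (Ranking Losses)** *The losses with unit margin and with MINLIP margin are*

$$F_{\rm unit}(u)=\sum_{i\prec j}(1+u_i-u_j)_+,\qquad F_{\rm lip}(u)=\sum_{i\prec j}(\underline Y_j-\overline Y_i+u_i-u_j)_+ .$$

The first is the loss of rankSVM. For distinct uncensored outcomes, the second vanishes exactly when the constraints of the realizable MINLIP problem hold.

**Definition 2 (Formulation)** *A formulation of a loss $F$ consists of a polyhedron $\Pi\subseteq\mathbb R^n\times\mathbb R^N$, a differentiable convex function $q$ on $\mathbb R^{n+N}$, and a differentiable function $R$ on $\mathbb R^n$, such that*

$$F(u)+R(u)=\min\{q(u,v):(u,v)\in\Pi\}\quad\text{for all }u\in\mathbb R^n,$$

*with the minimum attained. Its size is the number of inequalities describing $\Pi$. Equations and unknowns are not counted. The smallest size is denoted by $\sigma(F)$.*

The term $R$ accounts for regularization. For example, a nonsingular kernel matrix $\mathbf K$ gives a multiple of $u^T\mathbf K^{-1}u$. The lower bounds hold for every $R$. The constructions use a linear $q$ and $R=0$, so the usual regularizer can be added to obtain a quadratic program.

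Fix $u^0\in\mathbb R^n$. A pair $i\prec j$ is *active* if the argument of its hinge is zero at $u^0$. Two vectors $d,d'\in\mathbb R^n$ *conflict* if $(d_i-d_j)(d'_i-d'_j)<0$ for some active pair. The next lemma adapts the rectangle covering argument of Yannakakis (1991).

**Lemma 1 (Existence of Tests)** *Let $F$ be one of the two losses, with a formulation of size $m$. Then there are $m$ subsets of $\mathbb R^n$, called tests, with the following property. If $Z$ is a finite set without conflicts and $d$ conflicts with a member of $Z$, then some test contains $d$ and is disjoint from $Z$.*

**Proof** Let $f=F+R$. Its directional derivative $g(d)$ at $u^0$ is a linear function plus the sum of $(d_i-d_j)_+$ over the active pairs. Let $\xi^0\in\Pi$ be a minimizer at $u^0$, let $\psi=\nabla q(\xi^0)$, and let $\mathcal C$ be the cone of feasible directions of $\Pi$ at $\xi^0$. This cone is described by equations and at most $m$ homogeneous inequalities. We claim that

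$$g(d)=\min\{\psi^T(d,e):(d,e)\in\mathcal C\}.\tag{1}$$

Moving from $\xi^0$ along $(d,e)\in\mathcal C$ shows that $g(d)\le\psi^T(d,e)$. Conversely, let $\xi^\tau$ be a minimizer at $u^0+\tau d$, with $\tau>0$. Then $(\xi^\tau-\xi^0)/\tau\in\mathcal C$, and convexity of $q$ gives $\psi^T(\xi^\tau-\xi^0)\le f(u^0+\tau d)-f(u^0)$. Divide by $\tau$ and let $\tau\downarrow0$. A linear program with finite value attains it, so (1) holds.

For every $d$, fix a minimizer $\hat d\in\mathcal C$ in (1). For each inequality of $\mathcal C$, define a test as the set of those $d$ for which it is strict at $\hat d$. Add empty tests to reach $m$.

Suppose that every test containing $d$ meets $Z$. Then $\sum_{d'\in Z}\hat d'-\epsilon\hat d\in\mathcal C$ for small $\epsilon>0$. Put $\bar d=\sum_{d'\in Z}d'$. Since $Z$ has no conflicts, $g(\bar d)=\sum_{d'\in Z}g(d')$. Hence (1) gives

$$g(\bar d-\epsilon d)+g(\epsilon d)\le g(\bar d).$$

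But each hinge is subadditive. On a pair where $d$ conflicts with a member of $Z$, the vectors $\bar d-\epsilon d$ and $\epsilon d$ give arguments of strictly opposite signs, so subadditivity is strict there. This is a contradiction. ■

Taking $Z$ to be a single vector shows that conflicting vectors belong to different sets of tests. Thus

$$\sigma(F)\ge\log_2|\mathcal S|\quad\text{for every set $\mathcal S$ of pairwise conflicting vectors.}\tag{2}$$

## 3. Sorting Networks: A Compact Form of the Ranking Loss

This section gives the upper bounds. It treats the comparison of two groups first, and then general data.

### 3.1 The Case of Two Groups

A comparator replaces two numbers by their maximum and minimum. We use two classical facts about fixed networks of comparators.

- There is a network of $O(p\log p)$ comparators that sorts $p$ numbers (Ajtai et al., 1983).
- Two sorted lists, each of length at most $2^{h-1}$, can be merged by $h$ layers of disjoint comparators (Batcher, 1968; Knuth, 1998, Section 5.3.4).

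For vectors of equal length, write $a\preceq a'$ if $\sum_i\phi(a_i)\le\sum_i\phi(a'_i)$ for every convex $\phi$. Following Goemans (2015), we *relax* a comparator with inputs $\alpha,\beta$ by giving it the outputs $\eta$ and $\alpha+\beta-\eta$. Here $\eta$ is a new unknown, subject to $\eta\ge\alpha$ and $\eta\ge\beta$. We also constrain the final output of each network to be nonincreasing. Every feasible output $\tilde a$ on input $a$ then satisfies $a\preceq\tilde a$. The true sorted output is feasible whenever the unrelaxed network produces it.

For $a\in\mathbb R^p$ and $b\in\mathbb R^{p'}$, let $(a;b)$ be their concatenation and put

$$H(a,b)=\sum_{i,j}(a_i-b_j)_+,\qquad G(a)=H(a,a)=\sum_{i<j}|a_i-a_j|.$$

Both functions are nondecreasing under $\preceq$ in each argument, and $G$ is linear on nonincreasing vectors. Let $\tilde a\succeq a$, $\tilde b\succeq b$ and $\tilde y\succeq(\tilde a;\tilde b)$ be nonincreasing. From $2t_+=|t|+t$ we get

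$$2H(a,b)\le2H(\tilde a,\tilde b)\le G(\tilde y)-G(\tilde a)-G(\tilde b)+p'\sum_i\tilde a_i-p\sum_j\tilde b_j.\tag{3}$$

The right side is linear in the three vectors, and equality holds when they are the true sorted lists. Minimizing it over relaxed networks therefore gives exactly $2H(a,b)$.

### 3.2 The General Case

**Theorem 1 (Upper Bounds)** *Let $F$ be either loss, and let $D=\lceil\log_2 2n\rceil$. Under any censoring, $\sigma(F)\le2nD(D+3)$. For uncensored data with $k\ge2$ distinct outcomes, $\sigma(F)=O(n\log n\log k)$.*

**Proof** Write $F=\sum_{i\prec j}(a_i-b_j)_+$, with $(a_i,b_j)=(u_i+1,u_j)$ or $(a_i,b_j)=(u_i-\overline Y_i,u_j-\underline Y_j)$. List the finite endpoints in increasing order, with lower endpoints first in case of ties. Attach $a_i$ to $\overline Y_i$ and $b_j$ to $\underline Y_j$. Then $i\prec j$ exactly when $a_i$ precedes $b_j$.

Place this list on the leaves of a binary tree of height $D$. Let $a_I$ and $b_I$ collect the entries below a node $I$, and let $I'$ and $I''$ be its left and right children. Then

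$$F=\sum_I H(a_{I'},b_{I''}).$$

Use three relaxed merging networks at each internal node. They produce $\tilde a_I$ from $(\tilde a_{I'},\tilde a_{I''})$, $\tilde b_I$ from $(\tilde b_{I'},\tilde b_{I''})$, and $\tilde y_I$ from $(\tilde a_{I'},\tilde b_{I''})$. Inequality (3) applies at every node, and the true sorted lists give equality at all nodes simultaneously.

The networks at height $h$ have at most $4n$ inputs in total, and need at most $h+1$ inequalities per input. Summing over $h=1,\dots,D$ proves the first bound. For the second, use a balanced tree whose leaves are the $k$ levels, and produce the three vectors in (3) by sorting networks. Each of the $\lceil\log_2k\rceil$ heights costs $O(n\log n)$. ■

**Proposition 1 (MINLIP Margin without Censoring)** *For distinct uncensored outcomes, $\sigma(F_{\rm lip})=\Theta(n\log n)$.*

**Proof** The loss equals $\frac12G(u-Y)$ plus an affine function, so one relaxed sorting network suffices. At $u^0=Y$ all pairs are active. The permutations of $(1,\dots,n)$ then conflict pairwise, and (2) gives $\sigma(F_{\rm lip})\ge\log_2 n!$. ■

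## 4. Staircases: A Lower Bound for Every Formulation

Theorem 1 pays for a merge at every height of the tree. This section shows that no formulation can share much of that cost between heights.

### 4.1 The Staircase Pattern

**Definition 3 (Staircase)** *A loss contains a $(P,Q)$-staircase if there are a point $u^0$ and disjoint groups $A_1,\dots,A_P,B_1,\dots,B_P$, of $Q$ observations each, such that:*

1. *For $c\le c'$, every member of $A_c$ forms an active pair, in one order or the other, with every member of $B_{c'}$.*
2. *Every other active pair lies within $B_1\cup\dots\cup B_P$ or entirely outside the groups.*

**Theorem 2 (Staircase Bound)** *There is an absolute constant $\kappa>0$ such that the following holds for all sufficiently large $Q$. If $P$ is even, $2\lceil\ln^6Q\rceil\le P\le Q^{1/5}$, and $F$ contains a $(P,Q)$-staircase, then*

$$\sigma(F)\ge\kappa\,PQ\,\frac{\ln P\,\ln Q}{(\ln\ln Q)^2}.$$

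The idea is as follows. With $m$ tests, a random point lies on the boundary of only $O(m/(PQ))$ of them in a random coordinate direction. At each of about $\ln P/\ln\ln Q$ scales, these tests must distinguish polynomially many points. The contribution of any one test, summed over all scales, will be small.

Number the members of each group. Identify a point $(x,z)$ of the grid $\{0,\dots,Q\}^P\times\{0,\dots,Q\}^P$ with the vector that is one on the first $x_c$ members of each $A_c$ and the first $z_c$ members of each $B_c$, and zero elsewhere. Definition 3 gives the following criterion:

$$\text{if }z'\le z,\text{ then }(x,z),(x',z')\text{ conflict}\iff x'_c>x_c\text{ and }z'_{c'}<z_{c'}\text{ for some }c\le c'.\tag{4}$$

Indeed, a conflict requires one member of an active pair to rise and the other to fall on passing from $(x,z)$ to $(x',z')$, and no member of a group $B_c$ rises.

Fix a formulation of size $m$, and restrict the tests of Lemma 1 to the grid. Below, $e_c$ is a unit vector in $\mathbb Z^P$, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_I$ is the indicator of a set $I$ of coordinates. For $p=(x,z)$ and $v\in\mathbb Z^P$, we write $p+v$ for $(x+v,z)$.

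### 4.2 A Random Point and Its Scales

Set

$$\lambda=\ln Q,\qquad K=\lceil\lambda^6\rceil,\qquad L=\lfloor\log_K(P/2)\rfloor,\qquad r=\lceil10\lambda^2\rceil,$$

$$M=\lfloor Q^{1/5}\rfloor,\qquad s=M^3,\qquad\rho=\lfloor Q/5\rfloor,\qquad\mu=\frac{2m}{P\rho}.$$

Then $1\le L\le\lambda$ and $P\le M$. For $i=0,1,2$, let $\Omega_i=\Gamma_i\times\Gamma_i$, where

$$\Gamma_i=\{x\in\mathbb Z^P:\ |x_1-\lfloor Q/2\rfloor|\le\rho+2is,\ \ |x_c-x_1|\le\rho+2is\ \text{ for }c\ge2\}.$$

For $i=0,1$, an integer point within distance $s$ of $\Omega_i$ in the maximum norm lies in $\Omega_{i+1}$. For large $Q$, all coordinates in $\Omega_0$ lie between $1$ and $Q-1$, and

$$|\Omega_2|\le e^{8sP/\rho}|\Omega_0|\le2|\Omega_0|.\tag{5}$$

Choose $p$ uniformly from $\Omega_0$. Independently choose a *frame* $(c,j_1,\dots,j_L)$. Here $c$ is uniform on $\{1,\dots,P/2\}$. Given $c$, the $j_l$ are independent and uniform among the integers with

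$$s(c+K^{l-1})<j_l\le s(c+K^l).$$

Put $t_0=c$ and $t_l=\lceil j_l/s\rceil$. Then $t_0<t_1<\dots<t_L\le P$ and $t_l\le c+K^l$.

For $1\le j\le Ps$, let $\zeta_j=\sum_{i=1}^je_{\lceil i/s\rceil}$. The *$j$-trail* of $(x,z)$ consists of the points

$$(x,\ z-\zeta_j+\zeta_i),\qquad1\le i<j.$$

With $t=\lceil j/s\rceil$, their second components form a chain between $z-s\mathbf 1$ and $z-e_t$, and agree with $z$ beyond coordinate $t$.

For a test $T$, define its downward closure and its boundary in direction $c$ by

$$T^\downarrow=\{(x,z)\in\mathbb Z^{2P}:(y,z)\in T\text{ for some }y\ge x\},\qquad\partial_cT=\{p\in T^\downarrow:p+e_c\notin T^\downarrow\}.$$

**Definition 4 (Position Relative to a Test)** *Fix a frame and a test $T$. A point $p$ is*

- *$l$-stable, for $0\le l\le L$, if $p+e_c-M^2\mathbf 1_{(t_l,P]}\notin T^\downarrow$;*
- *$l$-isolated, for $1\le l\le L$, if $p\in T$, $p$ is $(l-1)$-stable, and the $j_l$-trail of $p$ misses $T$;*
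- *lonely if $T$ meets fewer than $r$ of the boxes $\{p':\|p'-p+3hs(\mathbf 1,\mathbf 1)\|_\infty\le s\}$, $h=1,2,\dots$.*

*Let $\nu$ be the number of tests with $p\in\partial_cT$. The point $p$ is regular if $\nu\le r$ and there are no $T$ and $l$ for which $p$ is both lonely and $l$-isolated.*

Stability is preserved when $x$ increases or $l$ increases. It implies $p+e_c\notin T^\downarrow$.

**Lemma 2 (Regular Points Are Common)** *We have $\mathbb E\nu\le\mu$. If $\mu\le\lambda^2$ and $Q$ is large, then $p$ is regular with probability at least $1/2$.*

The proof is given in Appendix A.

### 4.3 Distinguishing Points at One Scale

Fix a frame. Let $T^*$ be the set of points of $T$ that are not $l$-isolated for any $l$. For $0\le l\le L$, say that $(x,z)$ is *$l$-covered* by $T$ if some $(y,z)\in T^*$ has $y\ge x$, with equality on coordinates $1,\dots,t_l$. This property is preserved when $l$ decreases. For $1\le l\le L$, define two disjoint sets of tests:

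$$U_l(p)=\{T:\ p\text{ is $l$-covered and $(l-1)$-stable}\},$$

$$V_l(p)=\{T:\ p\text{ is $(l-1)$-covered and $l$-stable}\}\setminus U_l(p).$$

Every test in either set has $p\in\partial_cT$. A test belongs to $V_l(p)$ only if coverage or stability changes between $l-1$ and $l$, and each changes at most once. Consequently

$$|U_l(p)|\le\nu,\qquad\sum_{l=1}^L|V_l(p)|\le2\nu.\tag{6}$$

**Lemma 3 (Crossing)** *Let $p,p'\in\Omega_0$, where $p$ is regular and $p'=p-hM^2\mathbf 1_{(t_{l-1},t_l]}$ for an integer $1\le h<M$. Then $U_l(p)\cap V_l(p')\ne\emptyset$.*

**Proof** Write $p=(x,z)$, $p'=(x',z)$ and $t=t_l$. Define the following sets, keeping only points of the grid.

- $Z_0$ consists of the single point $(x'+e_c,\ z-e_t)$.
- $Z_1$ consists of all $(y,z)$ with $y\ge x'+e_c-M^2\mathbf 1_{(t,P]}$.
- $Z_2$ is the union of the $j_l$-trails of all $(y,z)$ with $y\ge x'$ and equality on coordinates $1,\dots,t$.
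- $Z_3$ has one point from each test $T$ for which $p\in\partial_cT$ and $p$ is not lonely. These points are chosen in different boxes of Definition 4. This is possible because there are at most $r$ such tests and each meets at least $r$ boxes.

We first check that the union $Z$ has no conflicts. The set $Z_3$ is a chain lying below $(x-2s\mathbf 1,z-2s\mathbf 1)$. All other points of $Z$ lie above $(x-s\mathbf 1,z-s\mathbf 1)$. By (4), no conflict involves $Z_3$.

The second components of the remaining points form a chain, in the order $Z_2,Z_0,Z_1$, and they differ only in coordinates $1,\dots,t$. On those coordinates the first component equals $x'$ in $Z_2$, equals $x'+e_c$ in $Z_0$, and is at least $x'+e_c$ in $Z_1$. All points of $Z_1$ have the same second component. So (4) excludes conflicts here as well.

On the other hand, $p$ conflicts with the point of $Z_0$, since $x_c=x'_c$ and $c\le t$. By Lemma 1, some test $T$ contains $p$ and misses $Z$.

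Since $T$ misses $Z_1$, the point $p'$ is $l$-stable. Moreover

$$x-M^2\mathbf 1_{(t_{l-1},P]}\ \ge\ x'-M^2\mathbf 1_{(t,P]},$$

so $p$ is $(l-1)$-stable, and $p\in\partial_cT$. Since $T$ misses $Z_3$, the point $p$ is lonely. Regularity now gives $p\in T^*$. Hence $p$ is $l$-covered and $p'$ is $(l-1)$-covered. In particular, $T\in U_l(p)$.

It remains to exclude $T\in U_l(p')$. In that case some $(y,z)\in T^*$ has $y\ge x'$ with equality on $1,\dots,t$. This point inherits $(l-1)$-stability from $p'$. It is not $l$-isolated, so its $j_l$-trail meets $T$. Then $T$ meets $Z_2$, a contradiction. ■

### 4.4 Summing over the Scales

**Proof of Theorem 2** If $\mu>\lambda^2$, the bound already holds. Assume therefore that $\mu\le\lambda^2$.

Fix a frame and a scale $l$. Partition $\mathbb Z^{2P}$ into progressions of $M$ points with common difference $M^2\mathbf 1_{(t_{l-1},t_l]}$. Those meeting $\Omega_0$ lie in $\Omega_1$, so by (5) there are at most $2|\Omega_0|/M$ of them.

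We now use the set-pair argument of Tuza (1987), which has its origins in Hansel (1964) and Bollobás (1965). Select each test independently with probability $\theta=1/(L+1)$. For a regular $p\in\Omega_0$, consider the event that every test in $V_l(p)$ is selected and no test in $U_l(p)$ is selected. By Lemma 3, these events are disjoint for distinct regular points of one progression. Summing their probabilities, and then averaging over the frame, gives

$$\mathbb E\Big[\mathbf 1\{p\text{ regular}\}\ \theta^{|V_l(p)|}(1-\theta)^{|U_l(p)|}\Big]\le\frac2M .$$

Regularity has probability at least $1/2$, and $-\ln(1-\theta)\le1/L$. Jensen's inequality therefore yields

$$\mathbb E\Big[\,|V_l(p)|\ln(L+1)+\frac{|U_l(p)|}{L}\ \Big|\ p\text{ regular}\Big]\ge\ln\frac M4 .$$

Sum over $l$, and use (6) together with $\mathbb E[\nu\mid p\text{ regular}]\le2\mu$. We obtain

$$2\mu\,\big(2\ln(L+1)+1\big)\ge L\ln\frac M4 .$$

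Here $L=\Omega(\ln P/\ln\lambda)$, $\ln(L+1)=O(\ln\lambda)$ and $\ln(M/4)=\Omega(\lambda)$. Since $m=\mu P\rho/2$, the theorem follows. ■

### 4.5 Comparison with Other Bounds

Up to a linear term, a sum of hinges $(d_i-d_j)_+$ over the edges of a graph is the support function of its graphic zonotope. Brugger (2021) reviews the extension complexity of these polytopes. He notes that on the complete graph no argument based only on incidences can improve on $n\log n$. Theorem 2 is an argument of this kind, and it succeeds because of the *missing* edges. In Lemma 3, the coordinates of $x$ beyond $t$ can vary freely without creating a conflict.

Since only incidences are used, the lower bounds also hold when the pairs carry arbitrary positive weights.

## 5. Ranking and Ordinal Regression

With the unit margin, a staircase arises by giving the utilities $0$ and $1$ to alternate blocks of observations.

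**Theorem 3 (Unit Margin)** *There is an absolute constant $\kappa'>0$ such that the following holds for all sufficiently large $n$. Suppose the outcomes are uncensored and take $k$ values, $2\le k\le n$, each at least $\lfloor n/k\rfloor$ times. Then*

$$\sigma(F_{\rm unit})\ge\kappa'\,\frac{n\ln n\,\ln k}{(\ln\ln n)^2}.$$

**Proof** Let $1\le P\le k/2$ be an integer. Form $2P$ consecutive blocks of $\lfloor k/(2P)\rfloor$ levels. Each block contains at least $Q=\lfloor n/(8P)\rfloor$ observations. Choose $Q$ from each, and name the groups $A_1,B_1,\dots,A_P,B_P$ in increasing order of outcome.

Let $u^0$ be $0$ on the groups $A_c$, $1$ on the groups $B_c$, and $3$ elsewhere. A pair $i\prec j$ is active exactly when $u^0_j-u^0_i=1$. This means that $i\in A_c$ and $j\in B_{c'}$ with $c\le c'$, so we have a $(P,Q)$-staircase.

If $k\ge\ln^7n$, take $P=2\lfloor\min(k,n^{1/7})/4\rfloor$. Theorem 2 applies, with $PQ=\Theta(n)$, $\ln P=\Theta(\ln k)$ and $\ln Q=\Theta(\ln n)$.

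If $k<\ln^7n$, take $P=1$. Consider the vectors that give the value $j+\frac12$ to the $j$th member of $B_1$, a permutation of $1,\dots,Q$ to $A_1$, and zero to all other observations. They conflict pairwise. By (2), $\sigma(F_{\rm unit})\ge\log_2Q!=\Omega(n\ln n)$, which suffices in this range. ■

For distinct outcomes, Theorem 3 and Proposition 1 give

$$\frac{\sigma(F_{\rm unit})}{\sigma(F_{\rm lip})}=\Omega\Big(\frac{\log n}{(\log\log n)^2}\Big).$$

The two losses compare exactly the same pairs, so this difference is due to the margin alone.

## 6. Failure Time Data

Two right censored observations are never comparable. This creates a staircase under either margin.

**Theorem 4 (Right Censoring)** *Let the observations be independent and identically distributed, each either an event or right censored. Suppose the recorded times of the two kinds have sub-densities $f_0$ and $f_1$, with $\eta=\int\min(f_0,f_1)>0$. There is an absolute constant $\kappa''>0$ such that, with probability tending to one, both losses satisfy*

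$$\sigma(F)\ge\kappa''\,\eta\,n\Big(\frac{\ln n}{\ln\ln n}\Big)^2 .$$

**Proof** Let $P=2\lfloor n^{1/7}/4\rfloor$ and $Q=\lfloor\eta n/(4P)\rfloor$. Divide the time axis into $2P$ intervals, on each of which $\min(f_0,f_1)$ has integral $\eta/(2P)$. By the Chernoff bound, every interval contains at least $Q$ observations of each kind, except with probability at most $4P\exp(-\eta n/(16P))$.

Number the intervals from the latest to the earliest. Let $A_c$ consist of $Q$ censored observations from interval $2c-1$, and $B_c$ of $Q$ events from interval $2c$. Members of $A_c$ and $B_{c'}$ are comparable exactly when $c\le c'$. No two members of $A_1\cup\dots\cup A_P$ are comparable.

For $F_{\rm lip}$, let $u^0_i=\underline Y_i$ on the groups and $u^0_i=\underline Y_i+1$ elsewhere. The active pairs are then the comparable pairs with both members in the groups or both outside them. For $F_{\rm unit}$, let $u^0$ be $1$ on the groups $A_c$, $0$ on the groups $B_c$, and $3$ elsewhere. In both cases Definition 3 holds, and Theorem 2 gives the bound. ■

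## 7. Conclusions

The all-pairs ranking loss can be written exactly with far fewer than $n^2$ constraints, but not with $O(n)$. For distinct outcomes, the margin of MINLIP reduces the loss to a single sorting problem. The unit margin forces nearly the full cost of a recursive merge, and so does any fixed amount of right censoring that overlaps the event times. The smallest program for rankSVM is therefore asymptotically larger than the time needed to evaluate its loss.

A factor $(\log\log n)^2$ remains between the bounds. The lower bounds are asymptotic and concern exact formulations valid for every utility vector, as needed with a nonsingular kernel matrix. They do not address approximate formulations, linear utilities of small dimension, or the running time of solvers.

## Appendix A. Counting Boundary and Isolated Points

This appendix proves Lemma 2. Fix a test $T$.

**Boundary points.** Map a pair $(p,c)$ with $p\in\partial_cT$ to the class of $p-\mathbf 1_{[1,c)}$ modulo integer multiples of $(\mathbf 1,0)$. This map is injective. Indeed, two distinct pairs with the same image can be ordered so that

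$$p'=p+h\mathbf 1+\mathbf 1_{[1,c')}-\mathbf 1_{[1,c)},$$

where either $h\ge1$, or $h=0$ and $c'>c$. In both cases $p'\ge p+e_c$, with the same second component. This contradicts $p'\in T^\downarrow$ and $p+e_c\notin T^\downarrow$.

If $p\in\Omega_1$, the class meets $\Omega_2$. Exactly $|\Omega_2|/(2\rho+8s+1)$ classes do so. By (5),

$$\sum_{c=1}^P|\partial_cT\cap\Omega_1|\le\frac{|\Omega_0|}{\rho}.\tag{7}$$

Hence $\Pr(p\in\partial_cT)\le2/(P\rho)$. Summing over the tests gives $\mathbb E\nu\le\mu$.

Now fix $l$, and consider the event that $p$ is lonely and $l$-isolated. It implies $p\in\partial_cT$. Let $c^*(p)\ge c$ be the largest index with $p\in\partial_{c^*(p)}T$. We distinguish two cases.

**The case $c^*(p)>t_{l-1}$.** Fix the frame and the value $c'=c^*(p)$. The points $p-he_{c'}$, for $0\le h<M^2$, lie in $T^\downarrow$. Since $p$ is $(l-1)$-stable, they lie in $\partial_cT\cap\Omega_1$. Each of them determines $p$, which is the last point of $T^\downarrow$ on its line in direction $e_{c'}$. Summing over $c'$, there are at most $P|\partial_cT\cap\Omega_1|/M^2$ such points $p$. By (7) and $P\le M$, this case has probability at most

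$$\frac1M\cdot\frac2{P\rho}.$$

**The case $c^*(p)\le t_{l-1}$.** Here $c\le c^*(p)\le c+K^{l-1}$, so each $p$ allows at most $2K^{l-1}$ values of $c$.

We count the pairs $(p,j)$, with $1\le j\le Ps$, such that $p=(x,z)\in T\cap\Omega_0$ is lonely and its $j$-trail misses $T$. Give such a pair the base point $(x,z-\zeta_j)\in\Omega_1$. Distinct pairs have distinct base points, since otherwise the point with the smaller index would lie on the trail of the other.

Each class modulo integer multiples of $3s(\mathbf 1,\mathbf 1)$ contains at most $r$ base points. Otherwise, take the pair $(p,j)$ with the highest one. At least $r$ other pairs $(p',j')$ satisfy

$$p'-p=-3hs(\mathbf 1,\mathbf 1)+(0,\zeta_{j'}-\zeta_j)$$

for distinct integers $h\ge1$. Since $\|\zeta_{j'}-\zeta_j\|_\infty\le s$, the point $p$ would not be lonely.

The lowest point of a class in $\Omega_1$ has $x_1$ or $z_1$ among its $3s$ smallest admissible values. By (5), at most $6s|\Omega_0|/\rho$ classes therefore meet $\Omega_1$. Thus there are at most $6rs|\Omega_0|/\rho$ pairs $(p,j)$.

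Each possible triple $(p,c,j_l)$ has probability $2/\big(|\Omega_0|Ps(K-1)K^{l-1}\big)$. This case therefore has probability at most

$$\frac{12r}{K-1}\cdot\frac2{P\rho}.$$

**Combining the estimates.** Sum over the $m$ tests and the $L$ scales, and apply Markov's inequality to $\nu$. For $\mu\le\lambda^2$,

$$\Pr(p\text{ is not regular})\le\frac\mu r+\mu L\Big(\frac1M+\frac{12r}{K-1}\Big)\le\frac1{10}+\frac{\lambda^3}{M}+O\Big(\frac1\lambda\Big).$$

This is below $1/2$ for large $Q$. ■
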